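\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\HH}{\mathcal H}
\newcommand{\HX}{\mathcal H_X}
\newcommand{\HY}{\mathcal H_Y}
\newcommand{\G}{\mathcal G}
\newcommand{\GC}{\mathcal G_{Y|X}}
\newcommand{\cenclass}{\mathfrak S_{Y|X}}
\newcommand{\R}{R_{XY}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\cran}{\overline{\mathrm{ran}}}
\newcommand{\vran}{\widetilde{\mathrm{ran}}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}

\begin{document}

\title{On the normal equation, regression operator, and conditional independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

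\begin{abstract}
Li, Jones and Artemiou used relative universality to show that the range of
the regression operator is measurable with respect to the central
$\sigma$-field, and generates that $\sigma$-field when it is complete. In this
note we derive the first assertion from a chain of three equalities, obtained by
substituting one residual into the normal equation of least squares. Reading
the chain backwards gives the second, without completeness. No compactness,
reproducing kernel or $\epsilon$-measurability is needed. The same method shows
that, under completeness, the range is dense in the central class in $L_2$ modulo
constants. An example shows that density in the norm of the underlying Hilbert
space, which those authors also state, can fail.
\end{abstract}

\section{Introduction}

In this paper we give a short proof of the relation between the regression
operator $\R=\Sigma_{XX}^\dagger\Sigma_{XY}$ and conditional independence. This
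relation justifies Generalized Sliced Inverse Regression (GSIR), a method of
nonlinear sufficient dimension reduction (SDR) developed by \citet{lee2013},
\citet{lisong2017} and \citet{li2018}. Let $\GC$ be the central $\sigma$-field
and $\cenclass$ the central class. The main result of \citet{lja2025}, stated in
their Theorem 2 and Section 5, is that
\begin{align}\label{eq:main}
\cran(\R)\subseteq\cenclass,\quad\text{or equivalently}\quad
\sigma\{f(X):f\in\cran(\R)\}\subseteq\GC,
\end{align}
and that the two $\sigma$-fields coincide when $\GC$ is complete, provided the
function spaces are dense in $L_2$ modulo constants. Their proof develops a
theory of $\epsilon$-measurability and relative universality to repair an
argument of \citet{li2018}. \citet[Theorem 2.6]{choi2026} take the result from
them as the basis for an asymptotic analysis of GSIR.

Our proof of (\ref{eq:main}) is the calculation
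\begin{align*}
E(U^2)=E[Uf(X)]=E[Ug(Y)]=0,
\end{align*}
where $f=\R g$ and $U=f(X)-E[f(X)|\GC]$. We obtain the whole of the above result,
under fewer assumptions. Theorems 3 and 4 of \citet{lja2025} further assert that
$\cran(\R)\supseteq\cenclass$ under completeness, with the proof omitted. This
further assertion is false as stated. We prove it with the closure taken in
$L_2$ modulo constants, and as stated when $\R$ has finite rank.

The ingredients are known. Lemma \ref{lemma:normal} below is the normal equation
of least squares. For a reproducing kernel Hilbert space (RKHS) it appears in
\citet[Proposition 4.2]{klebanov2020}, where it serves to identify $\R g$ with
$E[g(Y)|X]$ up to a constant; see also \citet{fukumizu2004}, \citet{lisong2017}
and \citet[Lemma 2.3]{choi2026}. Expressing conditional independence through
residuals goes back at least to \citet{daudin1980}, and we use sufficiency and
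completeness in the same way as \citet[Theorems 2 and 3]{lee2013}. That a dense
family of transformations of $Y$ gives exhaustiveness is the principle of
\citet{yinli2011}. The closest result without completeness is Theorem 1 of
\citet{lin2025}: the range of a tensor regression operator generates $\GC$ if the
kernel for $Y$ is universal, the conditional means lie in the predictor space
modulo constants, and the operator has finite rank. They remark that the last
condition can be removed. What we add is the direct argument and the
counterexamples.

Section \ref{sec:setting} contains the definitions and the normal equation.
Section \ref{sec:main} proves the theorems, compares the proofs with earlier
ones, and gives the counterexamples. Section \ref{sec:conclusion} is a summary.

\section{Nonlinear SDR and the normal equation}\label{sec:setting}

\subsection{Background and notation}

Let $X$ and $Y$ be random elements on $(\Omega,\mathcal F,P)$, with values in
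arbitrary measurable spaces and with distributions $P_X$ and $P_Y$. Equalities
between random variables hold almost surely, and all sub-$\sigma$-fields are
augmented by the null sets. Let $\HX\subseteq L_2(P_X)$ and
$\HY\subseteq L_2(P_Y)$ be real Hilbert spaces, each with its own inner product.
We call $\HX$ \emph{dense modulo constants} if, for each $h\in L_2(P_X)$, there
are $h_n\in\HX$ with $\var[h(X)-h_n(X)]\to0$; similarly for $\HY$. For an
operator $A$, $\cran(A)$ is the closure of its range in the norm of its target
space.

\subsection{Central $\sigma$-field and central class}

We call a $\sigma$-field $\G\subseteq\sigma(X)$ \emph{sufficient} if
$Y\indep X\,|\,\G$; that is, if
\begin{align}\label{eq:ci}
E[h(X)|\G,Y]=E[h(X)|\G]\quad\text{for all }h\in L_2(P_X).
\end{align}
We call $\G$ \emph{complete} if a square-integrable $\G$-measurable variable $W$
is constant whenever $E(W|Y)$ is constant. Let $(\HX)_\G$ be the set of
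$f\in\HX$ for which $f(X)$ is $\G$-measurable.

\begin{definition}
The smallest sufficient $\sigma$-field, when it exists, is the central
$\sigma$-field $\GC$. The central class is $\cenclass=(\HX)_{\GC}$.
\end{definition}

\subsection{Regression operator and the normal equation}

We keep Assumptions 1, 4 and 5 of \citet{lja2025}, which are the ones used to
define $\R$.

\begin{assumption}\label{as:norm}
The inclusions $\HX\to L_2(P_X)$ and $\HY\to L_2(P_Y)$ are bounded.
\end{assumption}

The Riesz theorem then gives bounded operators $\Sigma_{XX}:\HX\to\HX$ and
$\Sigma_{XY}:\HY\to\HX$ such that
\begin{align*}
\langle h,\Sigma_{XX}f\rangle_{\HX}=\cov[h(X),f(X)],\qquad
\langle h,\Sigma_{XY}g\rangle_{\HX}=\cov[h(X),g(Y)].
\end{align*}
The operator $\Sigma_{YY}$ is defined in the same way.

\begin{assumption}\label{as:range}
$\ran(\Sigma_{XY})\subseteq\ran(\Sigma_{XX})$.
\end{assumption}

The regression operator $\R=\Sigma_{XX}^\dagger\Sigma_{XY}$ sends $g\in\HY$ to the
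unique $f\in\cran(\Sigma_{XX})$ that solves $\Sigma_{XX}f=\Sigma_{XY}g$. To
write this equation in terms of random variables, let $\mathcal L$ be the closure
in $L_2(P)$ of $\{h(X)-Eh(X):h\in\HX\}$. By definition, $\HX$ is dense modulo
constants exactly when $\mathcal L$ contains every square-integrable function of
$X$ with mean zero.

\begin{lemma}\label{lemma:normal}
Under Assumptions \ref{as:norm} and \ref{as:range}, for all $U\in\mathcal L$ and
$g\in\HY$,
\begin{align}\label{eq:normal}
E[U\,(\R g)(X)]=E[U\,g(Y)].
\end{align}
\end{lemma}

\begin{proof}
For $U=h(X)-Eh(X)$ with $h\in\HX$, the two sides are the inner products of $h$
with the two sides of $\Sigma_{XX}\R g=\Sigma_{XY}g$. Both sides of
(\ref{eq:normal}) are continuous in $U\in L_2(P)$.
\end{proof}

\section{Unbiasedness and Fisher consistency}\label{sec:main}

\subsection{Unbiasedness}

We start with (\ref{eq:main}), which holds for any sufficient $\sigma$-field.

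\begin{theorem}\label{thm:unbiased}
Let Assumptions \ref{as:norm} and \ref{as:range} hold, and let $\HX$ be dense
modulo constants. Then $\cran(\R)\subseteq(\HX)_\G$ for every sufficient $\G$.
In particular, $\cran(\R)\subseteq\cenclass$ whenever $\GC$ exists.
\end{theorem}

\begin{proof}
Let $g\in\HY$, $f=\R g$ and $U=f(X)-E[f(X)|\G]$. Then $U$ is a square-integrable
function of $X$ with $E(U|\G)=0$, so $U\in\mathcal L$ by density, and
\begin{align}\label{eq:chain}
E(U^2)=E[Uf(X)]=E[Ug(Y)]=0.
\end{align}
The first equality holds because $f(X)-U$ is $\G$-measurable, the second is
(\ref{eq:normal}), and the third holds because $E(U|\G,Y)=E(U|\G)=0$ by
(\ref{eq:ci}). Thus $f(X)$ is $\G$-measurable for every $f\in\ran(\R)$.
Measurability is preserved by limits in $L_2(P)$, and hence, by Assumption
\ref{as:norm}, by limits in $\HX$.
\end{proof}

\subsection{Exhaustiveness and Fisher consistency}

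Using (\ref{eq:normal}) in the other direction gives the equality of the
$\sigma$-fields. Completeness is not needed, and the existence of $\GC$ is part
of the conclusion.

\begin{theorem}\label{thm:field}
Let Assumptions \ref{as:norm} and \ref{as:range} hold, and let $\HX$ and $\HY$ be
dense modulo constants. Then $\GC$ exists and
\begin{align*}
\sigma\{f(X):f\in\cran(\R)\}=\GC.
\end{align*}
\end{theorem}

\begin{proof}
Denote the left-hand side by $\G$. By Theorem \ref{thm:unbiased} it lies in every
sufficient $\sigma$-field, so we need only show that it is sufficient. Let
$h\in L_2(P_X)$, $A\in\G$ and $U=1_A\{h(X)-E[h(X)|\G]\}$. As before, $E(U|\G)=0$
and $U\in\mathcal L$. Since $(\R g)(X)$ is $\G$-measurable,
\begin{align*}
E[Ug(Y)]=E[U\,(\R g)(X)]=0\quad\text{for all }g\in\HY.
\end{align*}
Since $E(U)=0$ and $\HY$ is dense modulo constants, $E[U1_B(Y)]=0$ for every
measurable $B$. So $h(X)$ and $E[h(X)|\G]$ have the same integral over each
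event $A\cap\{Y\in B\}$. These events form a $\pi$-system that contains $\Omega$
and generates $\G\vee\sigma(Y)$, which proves (\ref{eq:ci}).
\end{proof}

This finishes the proof of the main result. The density of $\HY$ is a hypothesis
of Theorem 4 of \citet{lja2025}. It is not repeated in the summary in their
Section 5, but it cannot simply be dropped, as $\HY=\{0\}$ shows.

Completeness becomes relevant if we also want the range to approximate each member
of the central class. Let $\mathcal M$ be the closure in $L_2(P)$ of
$\{(\R g)(X)+c:g\in\HY,\ c\in\mathbb R\}$, and let
\begin{align*}
\vran(\R)=\{f\in\HX:f(X)\in\mathcal M\}.
\end{align*}
This is the closure of the range, within $\HX$, in $L_2$ modulo constants. The
two parts of the next theorem are Theorems 3 and 4 of \citet{lja2025} with $\vran$ in
place of $\cran$.

\begin{theorem}\label{thm:class}
Let Assumptions \ref{as:norm} and \ref{as:range} hold, let $\HY$ be dense modulo
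constants, and let $\GC$ exist and be complete. Then
\begin{enumerate}
\item $\vran(\R)\supseteq\cenclass$;
\item $\vran(\R)=\cenclass$ if $\HX$ is also dense modulo constants.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $f\in\cenclass$, and let $U$ be $f(X)$ minus its orthogonal projection on
$\mathcal M$. Then $U$ has mean zero and is an $L_2$ limit of variables $h(X)+c$
with $h\in\HX$, so $U\in\mathcal L$. By (\ref{eq:normal}) and $U\perp\mathcal M$,
we have $E[Ug(Y)]=0$ for all $g\in\HY$, whence $E(U|Y)=0$ by density. Put
$W=E(U|\GC)$. By (\ref{eq:ci}), $E(W|Y)=E(U|Y)=0$, so $W=0$ by completeness.
Therefore
\begin{align*}
E(U^2)=E[Uf(X)]=E[Wf(X)]=0,
\end{align*}
and $f(X)\in\mathcal M$.

2. By Theorem \ref{thm:unbiased}, every member of $\mathcal M$ is an $L_2$ limit
of $\GC$-measurable variables. This gives the reverse inclusion.
\end{proof}

In applications $\R$ is often assumed to have finite rank
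\citep{lin2025,choi2026}. In that case we recover the original statements. The
inclusion assumed below is Assumption 3 of \citet{lja2025}.

\begin{corollary}\label{cor:finite}
If, in addition, $\R$ has finite rank and $\cenclass\subseteq\cran(\Sigma_{XX})$,
then Theorem \ref{thm:class} holds with $\cran$ in place of $\vran$.
\end{corollary}

\begin{proof}
Let $f\in\cenclass$. Finite-dimensional subspaces are closed, so part 1 gives
$f(X)=(\R g)(X)+c$ for some $g$ and $c$. Then $f-\R g$ lies in both
$\ker(\Sigma_{XX})$ and its orthogonal complement $\cran(\Sigma_{XX})$, so
$f=\R g$. For part 2, apply Theorem \ref{thm:unbiased}.
\end{proof}

\subsection{Comparison with earlier proofs}

\citet{lja2025} compare $\ran(\Sigma_{XY})$ with $\Sigma_{XX}\cenclass$ through
their orthogonal complements, and then apply $\Sigma_{XX}^\dagger$. For this they
need $\G$-measurable functions to be approximable by members of $\HX$ that are
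themselves nearly $\G$-measurable. Their Section 2 supplies that property, through two
propositions, a lemma, two corollaries and a theorem. In (\ref{eq:chain}) the
question does not arise, because any approximation of $U$ will do. Nor is any
subspace mapped by the unbounded operator $\Sigma_{XX}^\dagger$. Theorems
\ref{thm:unbiased} and \ref{thm:field} also dispense with their Assumptions 3, 6
and 7, and with the requirement in their Assumption 2 that members of $\HX$
generate $\GC$.

A second proof can be assembled from the literature: identify $(\R g)(X)$ with
$E[g(Y)|X]$ up to a constant, as in \citet{klebanov2020}, and then argue with
conditional means. When $\HX$ is dense, that identity is equivalent to Lemma
\ref{lemma:normal}. The proof of Theorem \ref{thm:unbiased} skips the
identification, and needs strictly less: for each $f$ it uses only that the one
residual $U$ lies in $\mathcal L$. For example, if $\HX$ consists of the linear
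functions on $\mathbb R^p$ and $\G=\sigma(\beta^{\sf T}X)$, this holds as soon as
$E(X|\beta^{\sf T}X)$ is affine in $X$. The identity is then false in general,
whereas (\ref{eq:chain}) remains valid and gives the classical unbiasedness of
least squares and sliced inverse regression \citep{liduan1989,li1991}. Thus
density plays the part of the classical linearity condition. The theorem of
\citet{lin2025} is formulated with conditional means. We have compared only its
statement with ours, not the proof in its supplement.

\subsection{Two counterexamples}

We now explain why the closure in Theorem \ref{thm:class} had to be changed. Let
$\HH$ be the Hilbert space of absolutely continuous functions $f$ on $[0,1]$ with
$f'\in L_2[0,1]$ and $\int_0^1f=0$, under the inner product
$\langle f,h\rangle_\HH=\int_0^1f'h'$. Each $f\in\HH$ satisfies
$|f(x)-f(y)|\le|x-y|^{1/2}\|f\|_\HH$ and vanishes somewhere, so
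$\sup|f|\le\|f\|_\HH$. Thus $\HH$ is an RKHS with a bounded kernel, and the
inclusion $J:\HH\to L_2[0,1]$ is compact by the Arzel\`a--Ascoli theorem. The space is
dense modulo constants, because it contains all centered polynomials.

\begin{proposition}\label{prop:closure}
There is a distribution of $(X,Y)$ for which, with $\HX=\HY=\HH$, all the
hypotheses of Theorems 3 and 4 of \citet{lja2025} hold, but
$\cran(\R)\not\supseteq\cenclass$.
\end{proposition}

\begin{proof}
Let $(X,Y)$ have density $p(x-y)$ on $[0,1]^2$, where
\begin{align*}
p(t)=\frac{3}{5-4\cos2\pi t}=\sum_{k\in\mathbb Z}2^{-|k|}e^{2\pi ikt}.
\end{align*}
Both marginals are uniform. Besides Assumptions \ref{as:norm} and \ref{as:range}
and density, we must check that $\Sigma_{XX}$, $\Sigma_{YY}$ and $\R$ are compact,
that $\cenclass\subseteq\cran(\Sigma_{XX})$, and that $\GC$ is complete and
generated by members of $\HH$.

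Assumption \ref{as:norm} and density were checked above. The operator
$\Sigma_{XX}=\Sigma_{YY}=J^*J$ is compact, self-adjoint and injective, so
$\cran(\Sigma_{XX})=\HH$. For $u\in L_2[0,1]$, let
$(Tu)(x)=\int_0^1p(x-y)u(y)\,dy$. Then $E[u(Y)|X]=(Tu)(X)$ and
$E[u(X)|Y]=(Tu)(Y)$. For $g\in\HH$, the function $Tg$ is smooth with mean zero,
and $\|Tg\|_\HH\le\sup|p'|\,\|Jg\|_{L_2}$. Conditioning on $X$ gives
$\Sigma_{XY}g=\Sigma_{XX}Tg$. Hence Assumption \ref{as:range} holds, $\R g=Tg$,
and $\R$ is compact because $J$ is.

The operator $T$ multiplies the $k$th Fourier coefficient by $2^{-|k|}$. So $Tu$
is constant only when $u$ is, and $\sigma(X)$ is complete. Also, $\cos2\pi x$ and
$\sin2\pi x$ lie in $\ran(\R)$ and determine $X$ almost surely, so
$\GC=\sigma(X)$ by Theorem \ref{thm:field}. This $\sigma$-field is generated by
the member $f_0(x)=x-1/2$ of $\HH$, and $\cenclass=\HH$.

Finally, $p$ is periodic, so for every $g\in\HH$,
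\begin{align*}
\langle f_0,\R g\rangle_\HH=\int_0^1(Tg)'=(Tg)(1)-(Tg)(0)=0.
\end{align*}
Thus $f_0$ is a nonzero member of $\cenclass$ orthogonal to $\cran(\R)$.
\end{proof}

The same space answers the question left open by \citet{lja2025}, namely whether
Theorem 13.3 of \citet{li2018} holds in the general form given in their Section
4.3. It does not, even when members of $\HX$ generate $\G$. So their proof cannot
be shortened by restoring that statement.

\begin{proposition}
There are a space $\HX$, dense modulo constants and satisfying Assumption
\ref{as:norm}, and a function $s\in\HX$ such that, for $\G=\sigma\{s(X)\}$, the
set $(\HX)_\G$ is not dense modulo constants among the $\G$-measurable members of
$L_2(P_X)$.
\end{proposition}

\begin{proof}
Let $X$ be uniform on $[0,1]$, let $s$ equal $-1,0,1$ on the successive thirds of
the interval, and let $\HX$ be the orthogonal sum $\HH\oplus\mathbb Rs$ with
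$\|s\|_{\HX}=1$. If $h\in\HH$ and $h+cs\in(\HX)_\G$, then $h$ is constant almost
everywhere on each third. Being continuous with mean zero, it vanishes. So
$(\HX)_\G=\mathbb Rs$, and the $\G$-measurable function $s^2$ is not in the closed
subspace spanned by $1$ and $s$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

When both function spaces are dense modulo constants, the argument comes down to
three statements about the residuals $h(X)-E[h(X)|\G]$, $h\in L_2(P_X)$:
\begin{enumerate}
\item $(\R g)(X)$ is orthogonal to all of them exactly when it is $\G$-measurable;
\item every $g(Y)$ is orthogonal to all of them exactly when $Y\indep X\,|\,\G$;
\item $(\R g)(X)$ and $g(Y)$ have the same inner product with each of them.
\end{enumerate}
Hence, whenever the regression operator between two such spaces is defined, its
range generates the central $\sigma$-field. Completeness adds that the range is
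dense in the central class in $L_2$ modulo constants, though not necessarily in
the norm of $\HX$.

\end{document}
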